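# How Many Equilibria Can a Binary Min-LQG Game Have? Harmonic Thresholds and Exponential Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Min-LQG mean field game of Salhab, Malhamé and Le Ny with identical agents, two destinations, and a control cost matched to the noise, as is automatic in the scalar case. Its equilibria are the fixed points of a map of $[0,1]$, and earlier computations show one or three of them. We determine how many there can be when the dynamics and costs are fixed and the initial distribution is arbitrary. The answer depends on an explicit interaction strength $\beta$, which we assume positive. Suppose that a second explicit parameter $b$ is at least $10$, as it is for small noise. Then $2k+1$ equilibria become possible when $\beta$ crosses the harmonic number $H_k=1+\frac12+\dots+\frac1k$, up to an error of order $(1+\beta)^2e^{-b^2/2}$. As the noise vanishes, $\beta$ grows like the inverse of its variance, and the maximum number of equilibria is $(2+o(1))e^{\beta-\gamma}$, where $\gamma$ is Euler's constant. Moreover, any $2k+1$ population splits in $[r_0,1-r_0]$ form the exact equilibrium set for some initial distribution once $2r_0\beta$ exceeds $H_k$ by the same error, and this threshold is sharp up to that error. If the map is known only to accuracy $e^{-\ell}$, the maximum number of detectable equilibria for small noise is $(4/\pi^2+o(1))(\beta-\log\ell)\ell$, provided that $\ell/\log\beta$ and $\beta-\log\ell$ tend to infinity. For a parameter set at which the original simulations find one equilibrium, the maximum is exactly $43$.

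## I. Introduction

A model of collective choice is used to predict how a population divides between alternatives, for instance voters between two candidates or robots between two sites. When individuals prefer to conform, several divisions can be self-fulfilling. Their number limits what an observer can predict. It also matters to the agents, who must all anticipate the same division.

In the Min-LQG game of Salhab, Malhamé and Le Ny [1], agents with noisy linear dynamics track the population mean and pay for their final distance to the nearest destination. The main result of [1] identifies the equilibria with the fixed points of a finite dimensional map and proves that one exists. It gives no upper bound on their number. Simulations with a Gaussian initial distribution show one or three equilibria. Recently, Rezaei Lori and Grover [2] proved that a symmetric scalar game has at least three when the social effect is strong. For the noiseless game, [3] gives conditions for uniqueness under Gaussian initial distributions.

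The same question arises in static models. The logit model of Brock and Durlauf [4] has at most three equilibria for identical agents, and Gordon *et al.* [5] relate multiplicity to the modes of the distribution of preferences. With heterogeneous preferences, the logit equilibrium condition is the mean field equation of the random field Curie–Weiss model. Its number of solutions depends on the temperature and on the law of the field [6]. To our knowledge, the maximum over all laws at a given temperature has not been determined for that model either.

In this paper, we fix the dynamics and costs of a binary Min-LQG game and let the initial distribution vary. Small noise makes the number of equilibria bounded, uniformly in that distribution. However, the best bound is exponential in the inverse noise variance, and the locations of the equilibria are almost unconstrained.

### A. Methodology and Contributions of This Paper

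Section II recalls the model. Section III expresses its fixed point map as a mixture of translates of one function, which is close to the hyperbolic tangent. Section IV contains the main results: the harmonic thresholds, the realization of prescribed equilibrium sets, and the count at finite accuracy. Section V evaluates the bounds for the parameters of [1], and Section VI concludes.

The proofs rest on rational interpolation of the logarithm. The link between such interpolants and Gauss quadrature is classical, as is their error formula [7]. We prove two extremal inequalities for them that remain valid for signed measures. A positive deconvolution then transfers the construction from the hyperbolic tangent to the actual game. In related work, Ellis and Newman [8] used moment matching to produce degenerate critical points in Curie–Weiss models. Kashyap and Krishnapur [9] used nearly flat mixtures to show that a mixture of unit variance Gaussians with means in $[-a,a]$ can have of order $a^2$ modes; see also [10].

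### B. Notation

We write $M'$ for the transpose of $M$ and, as in [1], $\|x\|_M^2=\frac12x'Mx$. The standard normal distribution function is $\Phi$. The harmonic numbers satisfy $H_k=\log k+\gamma+o(1)$. The unit mass at $y$ is $\delta_y$. For a finite signed measure $\mu$ on $\mathbb R$, $\mu^-$ is its negative part and $(\tanh*\mu)(z)=\int\tanh(z-y)\,\mu(dy)$.

## II. Mathematical Model

We consider a continuum of identical agents. Given a mean path $\bar x$, a generic agent with state in $\mathbb R^n$ and dynamics

$$dx=(Ax+Bu)\,dt+\sigma\,dw$$

minimizes

$$\mathbb E\Big[\int_0^T\big(\|x-\bar x\|_Q^2+\|u\|_R^2\big)dt+\min_{j=1,2}\|x(T)-p_j\|_M^2\Big].$$

Here $Q\succeq0$, $R\succ0$, $M\succ0$, $\sigma$ is invertible and $p_1\ne p_2$. The initial state is independent of the Brownian motion $w$. Its law, the *initial distribution*, is arbitrary with finite second moment, and $\bar x_0$ is its mean. The path $\bar x$ is an equilibrium if it is the mean of the optimal state. We keep the hypothesis of [1], which holds in every scalar model with $B\neq0$.

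**Assumption 1.** $BR^{-1}B'=\eta\sigma\sigma'$ for some $\eta>0$.

We use two results of [1]. Let $V_j$ and $x^{(j)}$ be the value function and optimal state when $p_j$ is the only destination. Let $\mathcal W_j$ be the half-space on which $p_j$ is a nearest destination for $\|\cdot\|_M$, and set $g_j(t,x)=\mathbb P(x^{(j)}(T)\in\mathcal W_j\mid x^{(j)}(t)=x)$. By [1, Theorems 1 and 2], the value function is

$$V=-\eta^{-1}\log\big(e^{-\eta V_1}g_1+e^{-\eta V_2}g_2\big).\tag{1}$$

The unique optimal feedback is $-R^{-1}B'\nabla V$, and the closed loop equation has a unique strong solution $x_*$.

For $r\in[0,1]$, let $\bar x^r$ be the optimal trajectory of the noiseless problem with $Q=0$, initial state $\bar x_0$ and single destination $rp_1+(1-r)p_2$. Define

$$G(r)=\mathbb P(x_*(T)\in\mathcal W_1)\quad\text{when }\bar x=\bar x^r.$$

By [1, Theorem 5], the equilibria are exactly the paths $\bar x^r$ with $G(r)=r$, and the correspondence is one to one. We therefore call these fixed points equilibria. We denote by $\mathsf N$ the supremum of their number over all initial distributions.

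## III. The Generic Agent's Choice Probability

Let $c=(p_1+p_2)/2$, $d=(p_2-p_1)/2$ and $S=BR^{-1}B'$. Let $\Pi_Q$ solve

$$\dot\Pi_Q=\Pi_QS\Pi_Q-A'\Pi_Q-\Pi_QA-Q,\qquad\Pi_Q(T)=M.$$

Denote by $\alpha_Q$ the transition matrix of $A-S\Pi_Q$, and set

$$\Sigma_Q=\int_0^T\alpha_Q(T,t)\sigma\sigma'\alpha_Q(T,t)'dt.$$

The matrices $\alpha_0$ and $\Sigma_0$ correspond to $Q=0$. Our results depend on the model only through $b>0$ and $\beta$, defined by

$$b^2=\eta^2d'M\Sigma_QMd,\qquad\beta=\eta^2d'M(\Sigma_0-\Sigma_Q)Md.\tag{2}$$

Thus $\beta$ measures how much the social effect reduces the terminal variance in the direction that decides the choice. Finally, define

$$h(z)=\frac{e^z\Phi(b+z/b)-e^{-z}\Phi(b-z/b)}{e^z\Phi(b+z/b)+e^{-z}\Phi(b-z/b)}.$$

This function is odd and increases from $-1$ to $1$. The following lemma is proved in Appendix A.

**Lemma 1.** *Under Assumption 1,*

$$1-2G(r)=\mathbb E\,h\big(\beta(1-2r)+Y\big),\tag{3}$$

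*where*

$$Y=\eta d'M\big[\alpha_Q(T,0)(x(0)-\bar x_0)+\alpha_0(T,0)\bar x_0+\eta\Sigma_0Mc-c\big].$$

*Every law on $\mathbb R$ with finite variance is the law of $Y$ for some initial distribution. Moreover, $\beta\ge0$, and $\beta>0$ if $Q\succ0$.*

If $\beta=0$, then $G$ is constant and the equilibrium is unique. By the *small noise limit* we mean replacing $\sigma$ with $\varsigma\sigma$ and letting $\varsigma\to0$, with $A,B,Q,R,M,T,p_1,p_2$ fixed. This preserves Assumption 1 and multiplies both $\beta$ and $b^2$ by $\varsigma^{-2}$.

## IV. The Fixed Point Problem and the Number of Equilibria

The results of this section are proved in Appendices B and C, under the following hypothesis.

**Assumption 2.** $\beta>0$ and $b\ge10$.

When $Q\succ0$, this holds for all sufficiently small noise. We set

$$\Delta=10^5(1+\beta)^2e^{-b^2/2}.$$

This error tends to zero in the small noise limit.

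**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every $k\ge1$ and $0<r_0\le1/2$.*

1. *If some initial distribution has at least $2k$ equilibria, then $\beta\ge H_k-\Delta$.*
2. *If some initial distribution has at least $2k+1$ equilibria in $[0,r_0]$, or at least $2k+1$ in $[1-r_0,1]$, then $2r_0\beta\ge H_k-\Delta$.*
3. *If $2r_0\beta\ge H_k+\Delta$, then every set of $2k+1$ points in $[r_0,1-r_0]$ is the set of all equilibria for some initial distribution, with $G'\ne1$ at each of them.*

Part 2, applied to points clustered near $r_0$, shows that the threshold in part 3 cannot be lowered by more than $2\Delta$.

In part 3, $G$ is increasing and crosses the diagonal transversally. Hence $k+1$ of the equilibria attract the iterates of $G$. Also, $h$ has bounded first and second derivatives, so by (3) the count survives small perturbations of the initial distribution in the Wasserstein distance. The same count is therefore attained by smooth compactly supported densities.

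**Corollary 3.** *Under Assumptions 1 and 2, $\mathsf N$ is finite. It equals $1$ if $\beta<1-\Delta$, and for $k\geq1$,*

$$\mathsf N=2k+1\qquad\text{if }H_k+\Delta<\beta<H_{k+1}-\Delta.$$

*In the small noise limit,*

$$\mathsf N=(2+o(1))\,e^{\beta-\gamma}.$$

*For fixed $r_0\in(0,1/2]$, the maximum number of equilibria in $[0,r_0]$ is then $(2+o(1))e^{2r_0\beta-\gamma}$.*

**Remark 1.** The proof also covers the static equation $s=\mathbb E\tanh(\beta s+Y)$, with no error term. For $H_k<\beta<H_{k+1}$, its maximum number of solutions over all laws of $Y$ is $2k+1$. The first threshold, $H_1=1$, is the usual critical point. The second, $H_2=3/2$, is the inverse temperature of the tricritical point for a symmetric two-valued field [11].

When equilibria are this numerous, $G$ stays very close to the diagonal between most of them. The scheme of [1] evaluates $G$ numerically, so we also ask how many can be detected at a given accuracy.

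**Definition 1.** $\mathsf N_\ell$ is the largest $K$ such that, for some initial distribution, $G(r)-r$ has alternating signs and modulus at least $e^{-\ell}$ at $K+1$ increasing points of $[0,1]$.

These $K$ sign changes survive every perturbation of $G$ smaller than $e^{-\ell}$.

**Theorem 4.** *Under Assumptions 1 and 2, consider the small noise limit. Let $\ell$ vary so that $\ell/\log\beta\to\infty$ and $\beta-\log\ell\to\infty$. Then*

$$\mathsf N_\ell=\Big(\frac4{\pi^2}+o(1)\Big)(\beta-\log\ell)\,\ell.$$

Thus, as long as $\log\ell=o(\beta)$, the worst case count in this range is asymptotically proportional to the number of digits with which $G$ is computed.

## V. Numerical Results

In the scalar case, the variational formula (5) of Appendix A gives $\Sigma_Q=\sigma^2/a_Q$, where

$$a_Q=\frac{MB^2}R-A+\omega\coth(\omega T),\qquad\omega=\sqrt{A^2+QB^2/R}.$$

The simulations of [1] use $A=0.1$, $B=0.2$, $R=5$, $M=500$, $T=2$ and $p_2=-p_1=10$. For these values,

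$$b^2=\frac{1600}{\sigma^2a_Q},\qquad\beta=\frac{1600}{\sigma^2}\Big(\frac1{a_0}-\frac1{a_Q}\Big).$$

Corollary 3 yields the following table. In every row, $\Delta<10^{-27}$.

| $Q$ | $\sigma$ | $b$ | $\beta$ | $\mathsf N$ |
|---|---|---|---|---|
| 0.1 | 1.5 | 12.7 | 0.0194 | 1 |
| 10 | 1.5 | 12.6 | 1.8806 | 7 |
| 20 | 1.5 | 12.6 | 3.64579 | 43 |
| 20 | 1 | 18.8 | 8.203036 | 4099 |
| 20 | 0.5 | 37.7 | 32.812 | $\approx2.0\times10^{14}$ |

For example, the third row follows from $H_{21}=3.64535\ldots$ and $H_{22}=3.69081\ldots$. The first three rows are simulated in [1] with the initial distribution $\mathcal N(0.3,1)$, and a single equilibrium is found in each case.

## VI. Conclusion

For identical agents and two destinations, under Assumptions 1 and 2, the harmonic numbers determine the maximum number of Min-LQG equilibria up to the error $\Delta$ in the thresholds. For small noise, any odd set of splits bounded away from consensus, up to an exponentially large size, is an equilibrium set. A substantially finer description than the fixed point characterization of [1] must therefore use information about the initial distribution. We have not treated three or more destinations, or several agent types.

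## Appendix A

### Proof of Lemma 1

We first identify the law of the optimal state. In the scalar case, the fact that the Gibbs weights in (1) are the choice probabilities also follows from [2, Lemma 5.3].

Let $V_c$ and $x^c$ be the value function and optimal state with the single destination $c$, and put $U=\eta d'M(x^c(T)-c)$. The difference $V_j-V_c$ is affine in $x$. Subtracting the two HJB equations and using $S=\eta\sigma\sigma'$ shows that $e^{-\eta(V_j-V_c)(t,x^c(t))}$ is an exponential martingale with deterministic integrand. Its terminal value is $e^{-\eta\|d\|_M^2\pm U}$, with the plus sign for $j=2$. The associated Girsanov transformation turns $x^c$ into $x^{(j)}$. Since $x^c(T)\in\mathcal W_j$ exactly when $\pm U\ge0$, (1) becomes

$$V=V_c+\|d\|_M^2-\eta^{-1}\log\psi,\qquad\psi(t,x)=\mathbb E\big[e^{|U|}\mid x^c(t)=x\big].$$

The optimal drift is thus that of $x^c$ plus $\sigma\sigma'\nabla\log\psi$. Apply Girsanov's theorem to the martingale $\psi(t,x^c(t))$, and use uniqueness for the closed loop equation. Given $x(0)=x$, the law of $x_*$ has density $e^{|U|}/\psi(0,x)$ with respect to that of $x^c$.

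Given $x(0)$, the variable $U$ is Gaussian with variance $b^2$ and some mean $z$. Therefore $\mathbb E[e^{\pm U}1_{\{\pm U>0\}}\mid x(0)]=e^{b^2/2\pm z}\Phi(b\pm z/b)$, and

$$1-2\,\mathbb P(x_*(T)\in\mathcal W_1\mid x(0))=h(z).\tag{4}$$

We now compute $z$ for $\bar x=\bar x^r$. Put $s=1-2r$. The conditional mean of $x^c$ is the optimal noiseless tracking trajectory. By the standard LQ formulas, the endpoint of such a trajectory is affine in its initial state and its destination, with coefficients $\alpha_Q(T,0)$ and $\eta\Sigma_QM$. For the initial state $\bar x_0$ and destination $c+sd$, the optimal trajectory is $\bar x^r$ itself, because it has zero tracking cost and minimizes the other terms. Hence

$$\mathbb E[x^c(T)\mid x(0)]=\bar x^r(T)+\alpha_Q(T,0)(x(0)-\bar x_0)-s\eta\Sigma_QMd.$$

Since $\bar x^r(T)=\alpha_0(T,0)\bar x_0+\eta\Sigma_0M(c+sd)$, we get $z=\beta s+Y$. Averaging (4) gives (3).

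The row vectors $d'M\alpha_Q(T,0)$ and $d'M\alpha_0(T,0)$ are nonzero. So the centered part of $Y$ and its mean can be prescribed independently.

Finally, for $v\in\mathbb R^n$,

$$\tfrac12\eta v'\Sigma_Qv=\max\Big\{v'x(T)-\|x(T)\|_M^2-\int_0^T\big(\|x\|_Q^2+\|u\|_R^2\big)dt\Big\},\tag{5}$$

where the maximum is over noiseless trajectories starting at $0$. Indeed, the maximizer ends at $\eta\Sigma_Qv$, and the maximum is half the value of the linear term. Taking $v=Md$ shows that $\beta\ge0$. The maximizer is nonzero, so the inequality is strict if $Q\succ0$. ∎

## Appendix B

This appendix contains the two analytic lemmas used for Theorem 2. Given $k\ge1$ and real nodes $z_0\le\dots\le z_{2k}$, possibly repeated, put

$$Z=\max_i|z_i|,\qquad\mathcal B(z)=\prod_{i=0}^{2k}\tanh\frac{z-z_i}2.$$

On the strip $|\operatorname{Im}z|\le\pi/2$, each factor has modulus at most $1$, with equality on the boundary.

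**Lemma 5.** *There is a function $\varphi(z)=c_0+\sum_{j=1}^km_j\tanh(z-y_j)$, with $c_0,y_j$ real and $m_j>0$, such that:*

*(a) The quotient $(z-\varphi(z))/\mathcal B(z)$ extends analytically to $\mathbb R$ and is at least $\pi/2$ there.*

*(b) $|y_j|\le Z+\log(2k+1)$ for all $j$.*

*(c) $z_0\le\varphi(\pm\infty)\mp H_k\le z_{2k}$, and $\sum_jm_j\ge H_k$.*

*(d) If $f=\tanh*\mu$ for a finite signed measure $\mu$, and $f(z)-z$ vanishes at the nodes with their multiplicities, then*

$$\mu(\mathbb R)\ge\sum_jm_j-\mu^-(\mathbb R),\qquad\mu(\mathbb R)\ge\varphi(+\infty)-2\mu^-(\mathbb R).$$

*Proof.* We use the variables $\xi=e^{2z}$ and $t=e^{2y}$, in which $\tanh(z-y)=(\xi-t)/(\xi+t)$. Let $\xi_i=e^{2z_i}$ and $\Omega(t)=\prod_i(t+\xi_i)$.

*Construction and (a).* The measure $dt/\Omega(t)$ on $(0,\infty)$ has moments up to order $2k-1$, so it has a $k$-point Gauss rule. Thus there are distinct $a_j=e^{2y_j}$ and numbers $m_j>0$ such that

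$$\int_0^\infty F(t)\,dt=\sum_j4m_ja_jF(a_j)\quad\text{for }F=p/\Omega,\ \deg p\le2k-1.\tag{6}$$

They depend smoothly on the nodes. Put $q(t)=\prod_j(t-a_j)$, and choose $c_0$ so that $\varphi(z_0)=z_0$.

Consider $F(t)=(\xi-\xi_0)/\big(2(t+\xi)(t+\xi_0)\big)$. The left side of (6) is then $z-z_0$, and the right side is $\varphi(z)-z_0$. Subtracting from $F$ the function

$$\frac{\prod_i(\xi-\xi_i)}{2q(-\xi)^2}\cdot\frac{q(t)^2}{(t+\xi)\Omega(t)}$$

removes the pole at $t=-\xi$ and leaves a function for which (6) is exact. The subtracted function vanishes at every $a_j$. Hence

$$z-\varphi(z)=\frac{\prod_i(\xi-\xi_i)}{2q(-\xi)^2}\,I(\xi),\qquad I(\xi)=\int_0^\infty\frac{q(t)^2\,dt}{(t+\xi)\Omega(t)}.\tag{7}$$

In particular, $\varphi$ interpolates $z$ at the nodes. It is the only rational function of $\xi$ of degree at most $k$ that does so. The construction therefore commutes with translation and reflection of the nodes.

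The function $I$ is positive for $\xi>0$ and nonreal for nonreal $\xi$. So $\mathcal B(z)/(z-\varphi(z))$ is holomorphic in the strip $|\operatorname{Im}z|<\pi/2$ and positive on $\mathbb R$. It tends to zero at infinity. On the boundary, $\varphi$ is real or infinite, so the modulus of this quotient is at most $2/\pi$. The maximum principle gives (a).

*An auxiliary inequality.* By Rolle's theorem, there are $\zeta_l\in[\xi_{l-1},\xi_l]$ such that

$$1-\varphi'(z)=1-\sum_j\frac{4m_ja_j\xi}{(\xi+a_j)^2}=\frac{\prod_{l=1}^{2k}(\xi-\zeta_l)}{q(-\xi)^2}.\tag{8}$$

Setting $\xi=-t$ in this rational identity gives $q(t)^2\le\prod_l(t+\zeta_l)$ for $t\ge0$, with equality at $t=0$.

Define $v_0=\xi_0$ and $v_l=v_{l-1}\xi_l/\zeta_l$. By induction, $v_l\le\xi_l$. Moreover,

$$(t+v_{l-1})(t+\xi_l)-(t+v_l)(t+\zeta_l)=t(\xi_l-\zeta_l)(1-v_{l-1}/\zeta_l)\ge0.$$

Multiplying these inequalities and writing $v=v_{2k}$, we obtain

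$$v=\frac{\Omega(0)}{q(0)^2}\le\xi_{2k},\qquad0\le\frac{(t+v)q(t)^2}{\Omega(t)}\le1\quad(t\ge0).\tag{9}$$

*Proof of (b).* After division by $\xi$, the middle expression in (8) has zero residue at $-a_j$. Computing that residue from the right side gives

$$\sum_l\frac1{a_j+\zeta_l}=\frac1{a_j}+\sum_{i\ne j}\frac2{a_j-a_i}.$$

Multiply by $a_j^2$ and sum over $j$. The right side becomes $(2k-1)\sum_ja_j$, and therefore

$$\sum_ja_j=\sum_{j,l}\frac{a_j\zeta_l}{a_j+\zeta_l}\le2k^2\xi_{2k}.$$

Thus $y_j\le Z+\log(2k+1)$. Reflection gives the lower bound.

*Proof of (c).* Suppose first that all the nodes are zero. With $X=\tanh z$,

$$z=\frac12\int_{-1}^1\frac{X\,dx}{1-Xx}.$$

The $k$-point Gauss–Legendre rule, with nodes $x_j$ and weights $\omega_j$, evaluates this integral with error $O(X^{2k+1})$. By uniqueness, $\varphi=\frac12\sum_j\omega_jX/(1-Xx_j)$. If $P_k$ is the Legendre polynomial, exactness of the rule gives

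$$\varphi(+\infty)=\frac12\sum_j\frac{\omega_j}{1-x_j}=\frac12\int_{-1}^1\frac{1-P_k(x)}{1-x}\,dx=H_k.$$

For the last equality, divide the recurrence

$$(j+1)(P_j-P_{j+1})=j(P_{j-1}-P_j)+(2j+1)(1-x)P_j$$

by $1-x$ and integrate. This yields $\int_{-1}^1(P_{j-1}-P_j)/(1-x)\,dx=2/j$ by induction. By reflection and translation, $\varphi(\pm\infty)=z_0\pm H_k$ whenever all the nodes equal $z_0$.

For general nodes, $\partial\varphi/\partial z_i$ is a polynomial in $\xi$ of degree at most $2k$, divided by $q(-\xi)^2$. Differentiating (7) shows that this polynomial is divisible by $\prod_{l\ne i}(\xi-\xi_l)$. Letting $\xi\to\xi_i$ identifies the quotient:

$$\frac{\partial\varphi}{\partial z_i}=\xi_iI(\xi_i)\,\frac{\prod_{l\ne i}(\xi-\xi_l)}{q(-\xi)^2}.$$

Consequently,

$$\frac{\partial\varphi(+\infty)}{\partial z_i}=\xi_iI(\xi_i)>0,\qquad\frac{\partial\varphi(-\infty)}{\partial z_i}=vI(\xi_i)>0.$$

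Comparison with coincident nodes proves the first assertion.

The derivative of $2\sum_jm_j=\varphi(+\infty)-\varphi(-\infty)$ with respect to $z_i$ is $(\xi_i-v)I(\xi_i)$. By (9), it is nonnegative whenever $z_i$ is a largest node. Along the path of nodes $\min(z_i,s)$, $z_0\le s\le z_{2k}$, only the largest nodes move. So $\sum_jm_j$ starts at $H_k$ and does not decrease.

*Proof of (d).* Regard $E=f-\varphi$ as a function of $\xi$, and let $\tilde\mu=\mu-\sum_jm_j\delta_{y_j}$. Then

$$E(\xi)=E(\infty)-2\int\frac t{\xi+t}\,d\tilde\mu=E(0)+2\int\frac\xi{\xi+t}\,d\tilde\mu.$$

Take divided differences in $\xi$ at $\xi_0,\dots,\xi_{2k}$. That of $q(-\xi)^2$ is $1$, and that of $q(-\xi)^2/(\xi+t)$ is $q(t)^2/\Omega(t)$ for $t\ge0$. Those of $q(-\xi)^2E(\xi)$ and $q(-\xi)^2E(\xi)/\xi$ are zero. Since $q(a_j)=0$, it follows that

$$E(\infty)=2\int\frac{t\,q(t)^2}{\Omega(t)}\,d\mu,\qquad E(0)=-2\int\frac{v\,q(t)^2}{\Omega(t)}\,d\mu.$$

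By (9), both $E(\infty)-E(0)$ and $E(\infty)$ are at least $-2\mu^-(\mathbb R)$. As $f(\pm\infty)=\pm\mu(\mathbb R)$, these are the two inequalities in (d). ∎

We next recall a form of the Poisson formula. Let $F$ be holomorphic near the closed strip $|\operatorname{Im}z|\le\pi/2$, bounded on it, and real on $\mathbb R$. If $\kappa(y)=\pi^{-1}\operatorname{Im}F(y+i\pi/2)$ is integrable, then

$$F=\text{constant}+\tanh*(\kappa\,dy).\tag{10}$$

Indeed, $\pi^{-1}\operatorname{Im}\tanh(z-y)$ is the Poisson kernel for the upper edge of the strip $0<\operatorname{Im}z<\pi/2$, so both sides have the same imaginary part.

From now on, $\varepsilon=e^{-b^2/2}$. For $b\ge10$, we have $\varepsilon<10^{-21}$.

**Lemma 6.** *If $b\ge10$, there are real numbers $\lambda,\rho$ and a real function $\kappa$ with*

$$|\lambda^{-1}-1|\le2\varepsilon,\qquad|\rho-1|\le125\varepsilon,\qquad|\kappa(y)|\le300\varepsilon e^{-3|y|/4},$$

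*such that $h(z/\lambda)=(\tanh*\chi)(z)$, where $\chi=\rho\delta_0+\kappa\,dy$. In particular, $\chi(\mathbb R)=1$ and $\chi^-(\mathbb R)\le800\varepsilon$.*

*Proof.* Let $z=x+iy$ with $|y|\le3$. Integrating the Gaussian density along a horizontal ray, and then applying the Chernoff bound, gives

$$|1-\Phi(b\pm z/b)|\le e^{y^2/(2b^2)}\big(1-\Phi(b\pm x/b)\big)\le2\varepsilon e^{\mp x}.$$

Hence

$$h(z)=\frac{\sinh z+e_1(z)}{\cosh z+e_2(z)},\qquad|e_1|,|e_2|\le2\varepsilon,$$

with $e_1,e_2$ holomorphic. For $0\le y\le3$,

$$|\cosh z|^2=\sinh^2x+\cos^2y\ge(2/\pi)^2|z-i\pi/2|^2.\tag{11}$$

By Rouché's theorem, the denominator has exactly one zero in this strip. It is simple and lies within $\pi\varepsilon$ of $i\pi/2$. The symmetry $z\mapsto-\bar z$ places it on the imaginary axis. Writing it as $i\pi/(2\lambda)$ defines $\lambda$.

Suppose that $0\le y\le\pi/2+1$ and $|z-i\pi/2|\ge1$. For $\zeta=z$ or $\zeta=z/\lambda$, (11) gives $|\cosh\zeta|\ge0.6$. Then $\cosh^2(\operatorname{Re}\zeta)\le1+|\cosh\zeta|^2\le4|\cosh\zeta|^2$. So $|\cosh\zeta|\ge e^{|\operatorname{Re}\zeta|}/4$ and $|\tanh\zeta|\le2$. With $\zeta=z/\lambda$, we obtain

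$$\begin{aligned}|h(\zeta)-\tanh z|&\le\frac{|e_1(\zeta)-e_2(\zeta)\tanh\zeta|}{|\cosh\zeta+e_2(\zeta)|}+\frac{|\sinh(\zeta-z)|}{|\cosh\zeta\cosh z|}\\&\le25\varepsilon e^{-3|x|/4}+32\varepsilon(|x|+3)e^{-1.9|x|}\le125\varepsilon e^{-3|x|/4}.\end{aligned}\tag{12}$$

Let $\rho$ be the residue of $h(z/\lambda)$ at $i\pi/2$. It is real by symmetry. Integrating over the circle $|z-i\pi/2|=1$ and using (12) gives $|\rho-1|\le125\varepsilon$.

The function $F(z)=h(z/\lambda)-\rho\tanh z$ is bounded and holomorphic for $|\operatorname{Im}z|<\pi/2+1$. We have $|F|\le375\varepsilon$ on the circle, hence also inside it. On the line $\operatorname{Im}z=\pi/2$, $\tanh z$ is real, so (12) bounds $|\operatorname{Im}F|$ outside the circle. Thus (10) applies with the stated bound on $\kappa$. The constant in (10) is zero because $F$ is odd. Finally, $\chi(\mathbb R)=h(+\infty)=1$. ∎

## Appendix C

This appendix proves the results of Section IV. Put $\tilde\beta=\lambda\beta$ and $z=\tilde\beta(1-2r)$. Let $\nu$ be $\tilde\beta$ times the law of $-\lambda Y$. Lemmas 1 and 6 give

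$$f(z)-z=-2\tilde\beta\,(G(r)-r),\qquad f=\tanh*(\chi*\nu).\tag{13}$$

Every positive measure $\nu$ of mass $\tilde\beta$ with finite second moment comes from an initial distribution.

### Proof of Theorem 2

*Parts 1 and 2.* The measure $\mu=\chi*\nu$ has total mass $\tilde\beta$, and $\mu^-(\mathbb R)\le800\varepsilon\tilde\beta$.

The analytic function $f(z)-z$ is positive at $-\tilde\beta$ and negative at $\tilde\beta$. It thus has an odd number of zeros in between, counted with multiplicity. If there are at least $2k$ equilibria, we can choose $2k+1$ of these zeros as nodes. Lemma 5(c),(d) gives $\tilde\beta\ge H_k-800\varepsilon\tilde\beta$, which implies part 1.

For $2k+1$ equilibria in $[0,r_0]$, the nodes satisfy $z_0\ge\tilde\beta(1-2r_0)$. The same lemma gives $\tilde\beta\ge z_0+H_k-1600\varepsilon\tilde\beta$, and so $2r_0\beta\ge H_k-2000\varepsilon\beta$. For $[1-r_0,1]$, apply this argument to $-f(-z)$.

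*Part 3.* Take as nodes the images of the prescribed points under $r\mapsto\tilde\beta(1-2r)$, and let $\varphi$ be given by Lemma 5. This function has the required fixed points, but deconvolving its atomic measure by $\chi$ need not give a positive measure. We therefore mix it with a second function, which has the same fixed points and a positive density.

*Step 1: parameters.* The hypothesis gives $\beta>1$, $\varepsilon\beta\le10^{-5}$, and

$$\tilde\beta-Z-H_k\ge\Delta-3\varepsilon\beta>0.$$

By Lemma 5(c), $\sum_jm_j\le Z+H_k\le\tilde\beta$. Set

$$\theta=4000\varepsilon\tilde\beta\le0.05,\qquad L_\pm=\frac{\tilde\beta\mp(1-\theta)\varphi(\pm\infty)}\theta.$$

Since $\pm\varphi(\pm\infty)\le Z+H_k$ and $\log(2k+1)\le H_k+1$,

$$L_\pm\ge\frac{\Delta-3\varepsilon\beta}\theta\ge\tilde\beta+11\ge Z+\log(2k+1)+10.\tag{14}$$

*Step 2: the second function.* Define

$$\Psi_\pm(z)=2\log\big(1+e^{(\pm z-L_\pm)/2}\big),\qquad\varphi_0=z-\mathcal B\,(\Psi_++\Psi_-).$$

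We decompose it as

$$\varphi_0=(z-\Psi_++\Psi_-)+(1-\mathcal B)\Psi_+-(1+\mathcal B)\Psi_-.\tag{15}$$

For $|\operatorname{Im}z|\le\pi/2$, write $y=\operatorname{Re}z$ and

$$a_\pm=e^{(\pm y-L_\pm)/2},\qquad W(y)=\min(1,1/a_+,1/a_-).$$

By (14), $a_+a_-\le e^{-10}$. In this strip, $|\Psi_+|\le2a_+$ and $|1-\tanh((z-z_i)/2)|\le2e^{z_i-y}$. Summing the latter bound and using (14) gives $|1-\mathcal B|\le2\min(1,e^{-10}a_+^{-2})$. Hence

$$|(1-\mathcal B)\Psi_+|\le4\min(a_+,e^{-10}/a_+)\le4e^{-5}W.$$

The same final bound holds for $(1+\mathcal B)\Psi_-$, since $\mathcal B$ has an odd number of factors. Thus $\varphi_0$ is bounded on the strip, and $\varphi_0(\pm\infty)=\pm L_\pm$.

Let $\Theta(a)=\arg(1+ae^{i\pi/4})$ for $a>0$. This function is increasing and concave, and it satisfies

$$\Theta(a)+\Theta(1/a)=\frac\pi4,\qquad\frac\pi8\min(1,a)\le\Theta(a)\le\min(1,a).$$

On the upper edge of the strip, the first term of (15) has imaginary part $\pi/2-2\Theta(a_+)-2\Theta(a_-)$. If $a_+\ge a_-$, then $W=\min(1,1/a_+)$ and $a_-\le e^{-5}W$. The imaginary part equals $2\Theta(1/a_+)-2\Theta(a_-)$, so it lies between $0.77W$ and $2W$. The other case is symmetric. Adding the two remaining terms, we find

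$$W/5\le\kappa_0\le W,\qquad\kappa_0(y):=\pi^{-1}\operatorname{Im}\varphi_0(y+i\pi/2).\tag{16}$$

*Step 3: the mixture.* Let $f=(1-\theta)\varphi+\theta\varphi_0$. The choice of $L_\pm$ gives $f(\pm\infty)=\pm\tilde\beta$. By (10),

$$f=\tanh*\mu,\qquad\mu=(1-\theta)\sum_jm_j\delta_{y_j}+\theta\kappa_0\,dy,\qquad\mu(\mathbb R)=\tilde\beta.$$

On the real line, Lemma 5(a) yields

$$\frac{z-f(z)}{\mathcal B(z)}\ge(1-\theta)\frac\pi2+\theta(\Psi_++\Psi_-)\ge1.\tag{17}$$

So the real zeros of $f(z)-z$ are exactly the nodes, and all are simple.

*Step 4: positive deconvolution.* The series of convolution powers

$$\nu=\rho^{-1}\Big(\mu+\sum_{j\ge1}(-\kappa/\rho)^{*j}*\mu\Big)$$

converges in total variation. It satisfies $\chi*\nu=\mu$ and $\nu(\mathbb R)=\tilde\beta$.

Since $W(y-x)\le e^{|x|/2}W(y)$, Lemma 6 gives $|\kappa|*W\le2400\varepsilon W$. By Lemma 5(b) and (14), $W(y_j)=1$, so $e^{-3|y-y_j|/4}\le W(y)$. Therefore

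$$|\kappa|*\mu\le(300\varepsilon\tilde\beta+2400\varepsilon\theta)W\le\theta W/10.$$

Summing a geometric series, the terms with $j\ge1$ have a total density of modulus at most $\theta W/5$. By (16), this is dominated by the density of $\mu$. Hence $\nu\ge0$.

The measure $\nu$ consists of finitely many atoms and a density bounded by a multiple of $W$. It has finite second moment, so it comes from an initial distribution. Equations (13) and (17) complete the proof. ∎

### Proof of Corollary 3 and Remark 1

Finiteness and the exact values follow from parts 1 and 3 of Theorem 2, with $r_0<1/2$ close to $1/2$. In the small noise limit, $\Delta\to0$, and $H_k=\log k+\gamma+o(1)$ gives the asymptotic value of $\mathsf N$. For the interval $[0,r_0]$, the upper bound follows from part 2. For the lower bound, apply part 3 with $r_0-\beta^{-2}$ in place of $r_0$, choosing the points in $[r_0-\beta^{-2},r_0]$.

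For the static equation, the proof of Theorem 2 applies with $\lambda=1$ and $\chi=\delta_0$, so that $\mu^-=0$. If $\beta>Z+H_k$, take any $\theta>0$ small enough that $L_\pm\geq Z+\log(2k+1)+10$ and $\theta\le0.05$. Step 4 is then unnecessary. ∎

### Proof of Theorem 4

Put $D=\beta-\log\ell$ and $g(x)=-\log|\tanh(x/2)|$. This even function is convex and decreasing on $(0,\infty)$. Its expansion $g(x)=2\sum_{j\text{ odd}}e^{-j|x|}/j$ gives $\int_{\mathbb R}g=\pi^2/2$. Note also that $\tilde\beta-\beta\to0$.

*Lower bound.* Take

$$\tau=\frac{\pi^2}{2(\ell-\log(2\tilde\beta))},\qquad k=\Big\lfloor\frac{D-2\log D}\tau\Big\rfloor,\qquad z_i=(i-k)\tau.$$

For small noise, $H_k\le1+\log(D\ell)$, so $Z+H_k\le\beta-\log D+1$. The construction of Theorem 2, part 3, thus applies to these nodes.

Let $x$ be one of the $2k+2$ points $(j-k-\frac12)\tau$, $0\le j\le2k+1$. These lie in $[-\tilde\beta,\tilde\beta]$. By convexity,

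$$-\log|\mathcal B(x)|\le\sum_{i\in\mathbb Z}g\big((i+\tfrac12)\tau\big)\le\frac{\pi^2}{2\tau}.$$

By (17), $f(x)-x$ alternates in sign at these points and has modulus at least $2\tilde\beta e^{-\ell}$. Hence (13) gives $\mathsf N_\ell\ge2k+1=(4/\pi^2+o(1))D\ell$.

*Upper bound.* Consider $K+1$ test points as in Definition 1, in the variable $z$. Choose one zero of $f(z)-z$ between each consecutive pair. Apply Theorem 2, part 2, with $2r_0\beta=\beta-D/\lambda=\log\ell+o(1)$. It shows that only $O(\ell)$ of these zeros lie outside $[-D,D]$. Denote the remaining zeros by $z_1,\dots,z_{K'}$, and their adjacent test points by $x_0,\dots,x_{K'}$. Since $D\to\infty$, it suffices to bound $K'$.

Fix $\vartheta>1$ and $\Lambda>1$. Below, $C$ denotes constants that depend only on these two numbers. On the strip $|\operatorname{Im}z|\le\pi/(2\vartheta)$, (13) gives $|f|\le C\beta$. The function

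$$\frac{f(z)-z}{(z-x_j+2i)\prod_{l=1}^{K'}\tanh(\vartheta(z-z_l)/2)}$$

is bounded and holomorphic on this strip, and its modulus on the boundary is at most $C\beta$. Apply the maximum principle at $x_j$, where $|f(x_j)-x_j|\ge2\tilde\beta e^{-\ell}$. With $g_\vartheta(x)=g(\vartheta x)$, we obtain

$$\sum_lg_\vartheta(x_j-z_l)\le\ell+C.\tag{18}$$

To bound these sums from below, write

$$g_\vartheta(x)=\int_0^\infty(a-|x|)_+\,g_\vartheta''(a)\,da,\qquad\int_0^\infty a^2g_\vartheta''(a)\,da=\frac{\pi^2}{2\vartheta}.$$

Let $n_a(t)$ be the number of zeros $z_l$ in $[t,t+a]$. By interlacing, this interval contains at least $n_a(t)-1$ test points. The function $n_a$ has integral $K'a$ and is supported in an interval of length $2D+a$. The Cauchy–Schwarz inequality gives

$$\sum_{j,l}(a-|x_j-z_l|)_+\ge\int n_a(n_a-1)\,dt\ge\frac{(K'a)^2}{2D+a}-K'a.$$

Integrate against $g_\vartheta''(a)\,da$ over $[1/\Lambda,\Lambda]$, and sum (18) over $j$:

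$$(K'+1)(\ell+C)\ge\frac{K'^2}{2D+\Lambda}\int_{1/\Lambda}^\Lambda a^2g_\vartheta''(a)\,da-CK'.$$

This bound is uniform in the initial distribution. Since $D\to\infty$ and $\ell\to\infty$, it implies

$$\limsup\frac{\mathsf N_\ell}{D\ell}\le2\Big(\int_{1/\Lambda}^\Lambda a^2g_\vartheta''(a)\,da\Big)^{-1}.$$

Letting $\Lambda\to\infty$ and then $\vartheta\to1$ gives $4/\pi^2$. ∎

## References

[1] R. Salhab, R. P. Malhamé, and J. Le Ny, "Collective stochastic discrete choice problems: A Min-LQG game formulation," arXiv:1604.08136.

[2] A. A. Rezaei Lori and P. Grover, "Symmetry-breaking in a discrete-choice LQG mean field game," arXiv:2610.05730, 2026.

[3] R. Salhab, R. P. Malhamé, and J. Le Ny, "A dynamic game model of collective choice in multi-agent systems," arXiv:1506.09210.

[4] W. A. Brock and S. N. Durlauf, "Discrete choice with social interactions," *Review of Economic Studies*, vol. 68, pp. 235–260, 2001.

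[5] M. B. Gordon, J.-P. Nadal, D. Phan, and V. Semeshenko, "Discrete choices under social influence: Generic properties," arXiv:0704.2333.

[6] A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein, "Metastability in stochastic dynamics of disordered mean-field models," *Probability Theory and Related Fields*, vol. 119, pp. 99–161, 2001.

[7] A. A. Gonchar and G. López Lagomasino, "On Markov's theorem for multipoint Padé approximants," *Mathematics of the USSR-Sbornik*, vol. 34, pp. 449–459, 1978.

[8] R. S. Ellis and C. M. Newman, "Limit theorems for sums of dependent random variables occurring in statistical mechanics," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 44, pp. 117–139, 1978.

[9] N. Kashyap and M. Krishnapur, "How many modes can a mixture of Gaussians with uniformly bounded means have?" arXiv:2005.01580.

[10] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244.

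[11] A. Aharony, "Tricritical points in systems with random fields," *Physical Review B*, vol. 18, pp. 3318–3327, 1978.
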